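# The look-up tables on which Q-learning converges in the continuous case

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a necessary and sufficient condition on a sequence of look-up tables for Q-learning to converge to the value function of every continuous-time control problem. The problems are deterministic, discounted and Lipschitzian, on a compact state space without boundary. The cells have comparable sizes and regular boundaries. They are sampled with bounded densities that do not depend on the control, and the time step is of the order of their size.

In this setting, the error is governed, from above and in the worst case from below, by an explicit geometric quantity, the *bias* of the table.

When the cells are sampled uniformly, the resulting condition is very rigid. Partitions into simplices fail in every dimension $d\ge2$. Dyadic trees fail unless they are eventually regular grids. Nearest-neighbour tables succeed if and only if they look asymptotically like the Voronoi tiling of a lattice around every point. Such nearest-neighbour tables exist if and only if the state space has an atlas with integer affine changes of coordinates. In particular, there are none on the sphere or on the rotation group.

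## 1 Introduction

This paper studies when ordinary Q-learning, run on a discretized state space, solves a control problem whose time and state are continuous.

The question comes from [Munos, 1997]. That paper observes that the cells visited by a trajectory do not form a Markov chain, and argues informally that Q-learning with a look-up table then computes values that depend on the exploration. It replaces Q-learning by a convergent Finite Difference algorithm on a regular grid, and suggests multi-resolution tables, such as those of [Moore, 1994], as the next step. Its time step $h$ is the time needed to cross a cell, so $h$ is of the order of the cell size $\delta$.

On a fixed table, under ergodicity hypotheses, Q-learning converges to the solution of an aggregated Markov Decision Process (MDP) (see [Singh *et al.*, 1995], [Kara *et al.*, 2023]). The issue is whether this solution approaches the *value function* (VF) as $\delta\to0$. For a Lipschitzian VF, the general bounds for aggregation ([Tsitsiklis and Van Roy, 1996], [Li and Bertsekas, 2025]) give an error of order $\delta/h$. The same ratio appears for diffusions in [Bayraktar and Kara, 2023] (see [Bayraktar *et al.*, 2026] for unbounded spaces). These bounds do not tend to 0 when $h$ is of order $\delta$. The consistency conditions of [Barles and Souganidis, 1991] and [Kushner and Dupuis, 2001] are sufficient for convergence, but their failure does not by itself imply divergence.

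Here we obtain a condition that is both necessary and sufficient, for cells of comparable sizes and $h$ of order $\delta$. It reveals a second cause of failure, which remains under perfectly uniform sampling: the maximization over controls exploits the *shapes* of the cells. One defect in the table is enough.

The closest result that we know concerns a different problem. [Gladbach *et al.*, 2020] show that discrete transport metrics on a finite volume mesh converge essentially if and only if the mesh satisfies an isotropy condition. Their condition allows equilateral triangles, whereas ours excludes them. The fact that lattice tilings have no bias is known from dithered quantization ([Schuchman, 1964], [Kiraç and Vaidyanathan, 1996]). Our geometric results go in the converse direction.

*Section 2* gives the formalism and the hypotheses. *Section 3* shows the mechanism on two cells. *Section 4* defines the bias and relates it to the error. *Section 5* classifies the usual tables under uniform sampling. *Section 6* finds the state spaces that carry convergent nearest-neighbour tables. *Appendix A* contains the proofs.

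## 2 A formalism for Q-learning in the continuous case

The state space $O\subset\mathbb R^m$ is a smooth, compact, connected manifold of dimension $d$, without boundary, with the induced metric. The main example is the flat torus $\mathbb R^d/\mathbb Z^d$. We fix a *discount factor* $\gamma\in(0,1)$ and write $\beta=\ln\frac1\gamma$.

A *problem* consists of a finite control set $U$, Lipschitzian tangent vector fields $f(\cdot,u)$, and Lipschitzian *reinforcements* $r(\cdot,u)$. Its VF is

$$V(x)=\sup_{u(\cdot)}\int_0^\infty\gamma^t r(x(t),u(t))\,dt,\qquad \dot x(t)=f(x(t),u(t)),\quad x(0)=x. \tag{1}$$

The function $V$ is a continuous viscosity solution of the Hamilton-Jacobi-Bellman equation (see [Bardi and Capuzzo-Dolcetta, 1997]). This means that if $\phi$ is smooth and $V-\phi$ has a local minimum at $y$, then

$$\beta V(y)\ \ge\ \max_{u}\,[D\phi(y)\cdot f(y,u)+r(y,u)], \tag{2}$$

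and that the reverse inequality holds at a local maximum.

### 2.1 Tables

A *look-up table* is a finite Borel partition of $O$ into *cells* $X$, each with a *sampling law* $\mu_X$ carried by $X$. We write $E_X$ for the expectation over $x\sim\mu_X$.

Section 4 also covers soft aggregation and interpolation ([Singh *et al.*, 1995], [Gordon, 1995]). In a general *table*, the cells may overlap, and a point $x$ is attributed to $X$ with probability $\psi_X(x)$. The Borel weights $\psi_X\ge0$ vanish outside $X$ and sum to 1. For a look-up table, $\psi_X=1_X$. Any list of values $w(X)$ is extended to $O$ by $w(x)=\sum_X\psi_X(x)w(X)$.

We fix $\kappa\in(0,\frac12]$ and assume that every table of *size* $\delta$ satisfies:

- **(H1)** Each cell has diameter at most $\delta$, and $\psi_X\ge\kappa$ on an open ball of radius $\kappa\delta$. The centre of this ball is denoted $a_X$.
- **(H2)** One of the following holds.
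  - (i) The table is a look-up table, each $\mu_X$ has density at most $1/(\kappa\delta^d)$, and for $\delta^2\le s\le\delta$ the points within distance $s$ of $\partial X$ have volume at most $s\delta^{d-1}/\kappa$.
  - (ii) Each $\psi_X$ is Lipschitzian with constant $1/(\kappa\delta)$.

### 2.2 The limit of Q-learning

To update a pair $(X,u)$, draw $x\sim\mu_X$ and apply $u$ during a time $\delta$. Attribute the end point $\Phi_u(x)$ to a cell $Y$, and set

$$\Delta Q(X,u)=\alpha\,[\delta\, r(x,u)+\gamma^\delta\max_{u'}Q(Y,u')-Q(X,u)]. \tag{3}$$

A time step $h$ with $h/\delta$ between two positive constants reduces to this case by changing the unit of time and the constant $\kappa$.

Rule (3) is Q-learning on a finite MDP. Suppose that the rates of each pair satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$. Then $\max_uQ(X,u)$ converges almost surely (see [Tsitsiklis, 1994]) to the solution of

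$$V^\delta(X)=\max_u\,[\delta\,E_X r(x,u)+\gamma^\delta P_uV^\delta(X)],\qquad P_uw(X)=E_X\,w(\Phi_u(x)). \tag{4}$$

Our results concern (4), so they apply to any algorithm that solves this MDP.

A sequence of tables with sizes $\delta\to0$ and a common $\kappa$ is **convergent** if, for every problem,

$$\|V^\delta-V\|:=\max_X|V^\delta(X)-V(a_X)|\longrightarrow0 .$$

## 3 Unequal cells create reinforcement

For a smooth function $\varphi$, consider the reinforcement

$$r(x,u)=\beta\varphi(x)-D\varphi(x)\cdot f(x,u). \tag{5}$$

This is a potential-based reinforcement in the sense of [Ng *et al.*, 1999]. The integrand of (1) is $-\frac{d}{dt}[\gamma^t\varphi(x(t))]$, so every control earns $\varphi(x)$, and $V=\varphi$.

On the circle, take $f(x,u)=u\in\{-1,1\}$, $\varphi(0)=0$ and $\varphi'(0)=-1$. Let the table contain $X=[-2\ell,0)$ and $Y=[0,\ell)$, sampled uniformly. On these cells, $r=u+O(\ell)$ and $V=O(\ell)$.

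Choose $u=1$ in $X$ and $u=-1$ in $Y$. For any time step $h\le\ell$, the aggregated chain moves from $X$ to $Y$ with probability $h/(2\ell)$, and back with probability $h/\ell$. It spends two thirds of its time going right, without ever leaving $X\cup Y$. The value learned in $X$ is therefore at least

$$\frac1{3\beta}-O(\ell).$$

This error survives unlimited data and vanishing cells. The next section identifies all the tables on which such an error occurs.

## 4 The bias of a table

The *local coordinates* at $a\in O$ are the rescaled normal coordinates $\delta^{-1}\exp_a^{-1}$. On the torus they are simply $(x-a)/\delta$.

Fix a cell $X$ and use the local coordinates at $a_X$. Let $c_Y=E_Y\,x$ be the centroid of a nearby cell $Y$, and let $c(x)=\sum_Y\psi_Y(x)c_Y$. We define the **bias** by

$$B(X,v)=E_X\,c(x+v)-c_X-v,\qquad b_R=\max_X\ \sup_{|v|\le R}|B(X,v)|. \tag{6}$$

It compares a true displacement $v$ with the mean displacement recorded by the table. It does not involve $f$ or $r$.

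The lower bound uses $2m$ smooth *test problems*, which depend on two numbers $R$ and $\rho$ but not on the table:

- $U$ is a finite $\rho$-dense subset of the ball of radius $R$ in $\mathbb R^m$;
- $f(x,u)$ is the orthogonal projection of $u$ on the tangent space at $x$;
- $r$ is given by (5), where $\varphi$ is plus or minus a coordinate of $\mathbb R^m$.

**Theorem 1 (Error and bias)** *Assume (H1) and (H2), and let $R\ge3$.*

*(a) Consider a problem with $|f|\le R$, and let $\omega$ be the modulus of continuity of $V$. There is a constant $C$, independent of the table, such that for small $\delta$,*

$$\|V^\delta-V\|\le C\big(\varepsilon+\omega(C\sqrt\varepsilon)\big),\qquad\varepsilon=b_R+\sqrt\delta .$$

*If $V$ is Lipschitzian, then $\|V^\delta-V\|\le C(b_R+\sqrt\delta)$.*

*(b) There are $c_0,C,\delta_0>0$, depending only on $O,\gamma,\kappa,R$, such that for $\delta\le\delta_0$ and $\rho\le\kappa/4$, one of the test problems satisfies*

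$$\max_X\,(V^\delta(X)-V(a_X))^+\ \ge\ c_0\,b_R-C(\delta+\rho).$$

*(c) A sequence of tables is convergent if and only if $b_R\to0$ for every $R$.*

*(d) If a sequence of look-up tables is not convergent, there are a problem and a constant $\sigma_0>0$ with the following property. For infinitely many of the tables, every greedy control, applied to the true system, loses at least $\sigma_0$ from some initial state.*

On a regular grid, this determines exactly how the sampling affects convergence.

**Corollary 1** *Consider cubic grids on the torus, with cells of diameter $\delta$ and sampling laws satisfying (H2). Let $\Delta$ be the largest Kolmogorov distance between a one-dimensional marginal of some $\mu_X$ and the uniform law on the corresponding side. Then, for $R\ge1$,*

$$\frac{\Delta}{2\sqrt d}\le b_R\le3\Delta .$$

*Thus the grids are convergent if and only if these marginals become uniform.*

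**Remark 1** On a triangulation of the torus, let $\psi_X$ be the hat functions and $\mu_X$ the Dirac masses at the vertices. Then $c(x)=x$ and the bias is zero. Piecewise linear interpolation, as used in [Munos, 1996], therefore escapes the obstructions below.

**Remark 2** In a look-up table, if $X+v$ and $X+v'$ lie in the same cell, then $B(X,v)-B(X,v')=v'-v$, whatever the sampling laws. So, under (H1) and (H2), no choice of sampling repairs quadtrees with leaves of different sizes.

## 5 The convergent tables

From now on, the cells are sampled **uniformly**. We consider two families of look-up tables.

- A *convex table* is a partition of the flat torus into convex cells satisfying (H1). It is *dyadic* if each cell is a product of intervals $[k2^{-j},(k+1)2^{-j})$.
- A *nearest-neighbour table* on $O$ assigns each point to a closest element of a finite set of *sites*. The sites are at least $2\kappa\delta$ apart, and every point is within $\delta/2$ of a site.

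Both families satisfy (H1) and (H2) after lowering $\kappa$ (see A.6).

Given a sequence of such tables, choose a point for each of them and write the table in the local coordinates at this point. A subsequence converges, cell by cell, to a tiling of $\mathbb R^d$ by convex polytopes. We call it a **local limit**.

Let $c(x)$ be the centroid of the tile containing $x$. A tiling is **unbiased** if

$$\int_{X+v}(x-c(x))\,dx=0\qquad\text{for every tile }X\text{ and every }v\in\mathbb R^d. \tag{7}$$

**Theorem 2 (Unbiased tilings)** *Consider a tiling of $\mathbb R^d$ by convex polytopes of diameter at most 1, each containing a ball of radius $\kappa$.*

*(a) If the tiles are translates of one another, the tiling is unbiased.*

*(b) If the tiling is unbiased, every tile is centrally symmetric.*

*(c) A Voronoi tiling is unbiased if and only if it is the Voronoi tiling of a translated lattice.*

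No periodicity is assumed in (b) or (c).

**Theorem 3 (Classification)** *A sequence of uniformly sampled convex or nearest-neighbour tables is convergent if and only if all its local limits are unbiased. In particular:*

*(a) Nearest-neighbour tables are convergent if and only if every local limit is the Voronoi tiling of a translated lattice.*

*(b) Dyadic tables are convergent if and only if all but finitely many of them are regular grids.*

*(c) For $d\ge2$, convex tables are not convergent if infinitely many of them have a cell that is a simplex.*

Thus Q-learning converges on regular tilings by squares and by hexagons, but not on the regular tiling by triangles. Halving a single cell in each grid of a convergent dyadic sequence destroys its convergence.

**Remark 3** Theorem 2(a) has no general converse. The rectangles $2\times1$ and $1\times2$ both tile the plane along the lattice $\{k\in\mathbb Z^2:k_1+k_2\text{ even}\}$. Stack these two tilings in layers of height 1. In each layer, the horizontal part of $x-c(x)$ is lattice periodic with mean zero, so it integrates to zero on any translate of either rectangle. The vertical part has period 1 and mean zero. This tiling of $\mathbb R^3$ is therefore unbiased.

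## 6 The state spaces that admit convergent tables

Theorem 3(a) allows the lattice to vary slowly from place to place, but it allows no defect. This restricts the topology of $O$.

An *integer affine atlas* is a smooth atlas whose changes of coordinates are locally of the form $x\mapsto Gx+k$, with $G\in GL_d(\mathbb Z)$ and $k\in\mathbb Z^d$.

**Theorem 4 (Topological obstruction)** *The space $O$ carries a convergent sequence of uniformly sampled nearest-neighbour tables, for some $\kappa$, if and only if it has an integer affine atlas.*

*In particular, there is no such sequence if the fundamental group of $O$ is finite, as for the spheres $S^d$ with $d\ge2$ and the rotation group $SO(3)$. Among surfaces, only the torus and the Klein bottle carry one.*

It is familiar, from Euler's formula, that a sphere cannot carry a hexagonal crystal without defects. Theorem 4 excludes all lattices at once, including those that change shape along the space.

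## 7 Conclusion

Under the hypotheses of section 2, the convergence of Q-learning is a property of the table alone, and it is decided by the bias. Both the sampling and the shapes of the cells contribute to it. With piecewise constant values and uniform sampling, refining a grid by halving some of its cells is incompatible with convergence for all problems.

A particular problem may still be solved correctly on a biased table. We have not treated exit times or cells of widely different sizes, and for $h\ll\delta$ we only have the example of section 3. We also leave open whether every unbiased face-to-face convex tiling is a lattice tiling.

## A Appendix: proofs

### A.1 Idea of the proofs

The upper bound doubles the variables, as in [Crandall and Lions, 1984]. The main point is the lower bound. If the values of $\varphi$ and $-\varphi$ are not overestimated, a maximum principle turns the two Bellman inequalities into approximate equalities *for every control*. The learned values then act as coordinates in which the table has small bias. Since translations commute, these coordinates must be close to the centroids.

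For the tilings, a second derivative of (7) gives an identity between opposite facets, and hence their symmetry. A comparison of second moments then forces Voronoi tiles to be equal.

Below, $\delta$ is small and constants do not depend on the table. Two cells *touch* if their closures meet. We use three elementary facts.

**Counting cells.** By (H1) and $\sum\psi_X=1$, a ball of radius $K\delta$ meets at most $C(K)$ cells. As the ball is connected, any two of these cells are joined by a chain of touching cells that meet it. In local coordinates, the cells at bounded distance from the origin have diameter at most $3/2$.

**Flows and translations.** In the local coordinates at $a$, we have $\Phi_u(x)=x+f(a,u)+O(\delta)$ on bounded sets. Write $T_vw(Y)=E_Yw(x+v)$. For $Y$ at bounded distance and $|v|\le R$, the laws of the next cell satisfy

$$\|P_u(Y,\cdot)-T_v(Y,\cdot)\|_{1}\le C(\delta+|v-f(a,u)|). \tag{8}$$

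Under (H2)(ii) this is immediate. Under (H2)(i), two end points at distance at most $s$ can lie in different cells only if $x+v$ is within $s$ of a boundary. For $s\ge\delta$, this has probability at most $Cs$.

**The equation.** Since $V^\delta$ is bounded, (4) can be written

$$\beta V^\delta(X)=\max_u\Big[r(a_X,u)+\frac{P_uV^\delta(X)-V^\delta(X)}{\delta}\Big]+O(\delta). \tag{9}$$

### A.2 The upper bound

For smooth $\phi$, put $\phi^\delta(Y)=E_Y\phi$. In the local coordinates at $a=a_X$, Taylor's formula gives

$$\phi^\delta(Y)=\phi(a)+\delta\,D\phi(a)\cdot c_Y+O(\delta^2\|D^2\phi\|)$$

for nearby cells. With (6) and (8), we obtain

$$\Big|\frac{P_u\phi^\delta(X)-\phi^\delta(X)}\delta-D\phi(a)\cdot f(a,u)\Big|\le|D\phi(a)|(b_R+C\delta)+C\delta\|D^2\phi\|. \tag{10}$$

Note that $b_R\le3/2$, so $\varepsilon$ is bounded. Using the norm of $\mathbb R^m$, let $(X,y)$ maximize

$$G(X,y)=V^\delta(X)-V(y)-\frac1{2\varepsilon}E_X|x-y|^2 .$$

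Put $a=a_X$, $q=|a-y|$ and $\phi(x)=|x-y|^2/(2\varepsilon)$. Maximality in $X$ gives $(P_uV^\delta-V^\delta)(X)\le(P_u\phi^\delta-\phi^\delta)(X)$. Hence, by (9) and (10),

$$\beta V^\delta(X)\le\max_u\Big[r(a,u)+\frac{a-y}\varepsilon\cdot f(a,u)\Big]+\frac{q\,b_R+C\delta}{\varepsilon}.$$

Maximality in $y$, together with (2) and $|E_Xx-a|\le\delta$, gives

$$\beta V(y)\ge\max_u\Big[r(y,u)+\frac{a-y}\varepsilon\cdot f(y,u)\Big]-\frac{C\delta}\varepsilon .$$

We subtract, and use $b_R\le\varepsilon$, $\delta\le\varepsilon^2$ and $q\le\varepsilon+q^2/\varepsilon$:

$$V^\delta(X)-V(y)\le C(\varepsilon+q^2/\varepsilon).$$

The inequality $G(X,y)\ge G(X,a)$ yields $q^2\le4\delta^2+4\varepsilon\,\omega(q)$. So $q\le C\sqrt\varepsilon$, and $q^2/\varepsilon\le4\varepsilon+4\omega(C\sqrt\varepsilon)$. If $V$ is Lipschitzian, the same inequality yields $q\le C\varepsilon$.

Finally, every cell $Y$ satisfies

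$$V^\delta(Y)-V(a_Y)\le G(Y,a_Y)+\varepsilon\le V^\delta(X)-V(y)+\varepsilon .$$

The opposite bound follows in the same way, by maximizing $V(y)-V^\delta(X)-E_X|x-y|^2/(2\varepsilon)$ and using the reverse of (2). This proves Theorem 1(a).

### A.3 The lower bound

We use the dynamics of the test problems.

**Lemma 1** *Let $\eta\ge0$, and suppose that $P_uz\le z+\eta$ on all cells, for all $u\in U$. Then $|z(Y)-z(Y')|\le C\eta$ whenever $Y$ and $Y'$ touch.*

*Proof.* Fix a cell $Y_0$ and use the local coordinates at $a=a_{Y_0}$. Let $N$ be the set of cells meeting the ball of radius 2 about the origin. It contains every cell that touches $Y_0$. Let $Y$ minimize $z$ over $N$.

By a covering argument, some point $q\in Y$ is the centre of a ball of radius $\kappa/4$ with $\mu_Y$-mass at least $\pi_0=\pi_0(d,\kappa)>0$. Since $|q|\le3\le R$, there is a control $u$ with $|f(a,u)+q|\le\rho\le\kappa/4$.

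For small $\delta$, the map $\Phi_u$ sends this small ball within distance $3\kappa/4$ of the origin, and all of $Y$ within distance 2. So the next cell always belongs to $N$, and it equals $Y_0$ with probability at least $\kappa\pi_0$. Therefore

$$\kappa\pi_0\,(z(Y_0)-z(Y))\le P_uz(Y)-z(Y)\le\eta .$$

Thus $z(Y_0)\le z(Y')+C\eta$ for every $Y'$ touching $Y_0$. Exchanging the two cells finishes the proof. ∎

Let $\mathcal E$ be the largest value of $(V^\delta(Y)-V(a_Y))^+$ over all cells and all test problems. Put $\eta=\mathcal E+\delta+\rho$, which is bounded by a constant. We must show that $b_R\le C\eta$.

**Inequalities become equalities.** Let $\varphi$ be a coordinate of $\mathbb R^m$. Let $w$ and $w'$ be the functions $V^\delta/\delta$ for the problems $\varphi$ and $-\varphi$. By (5) and (9), for all $Y$ and $u$,

$$\begin{aligned}(P_uw-w)(Y)&\le \phantom{-}D\varphi(a_Y)\cdot f(a_Y,u)+C\eta,\\(P_uw'-w')(Y)&\le-D\varphi(a_Y)\cdot f(a_Y,u)+C\eta .\end{aligned} \tag{11}$$

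By Lemma 1, $w$ varies by at most $C$ between touching cells, and $z=w+w'$ varies by at most $C\eta$. Consequently $|P_uz-z|\le C\eta$. Writing $w=z-w'$, the second line of (11) shows that the first is an equality up to $O(\eta)$.

Now fix a cell $X$, use the local coordinates at $a_X$, and put $p=D\varphi(a_X)$. Every $v$ with $|v|\le R$ is within $\rho$ of some $f(a_X,u)$. Since $w$ has bounded increments, (8) gives

$$T_vw(Y)-w(Y)=p\cdot v+O(\eta) \tag{12}$$

for all $|v|\le R$ and all cells $Y$ meeting the ball of radius $R+2$.

**Identification of the centroids.** Put $e(x)=w(x)-p\cdot x$ and $e_Y=w(Y)-p\cdot c_Y$. Then (12) reads

$$E_Y\,e(x+v)=e_Y+O(\eta).$$

Let two of these cells, $Y$ and $Y'$, touch at a point $o$. Draw $x\sim\mu_Y$ and $x'\sim\mu_{Y'}$ independently, and consider the mean of $e(x+x'-o)$. Conditioning on $x'$ gives $e_Y+O(\eta)$. Conditioning on $x$ gives $e_{Y'}+O(\eta)$.

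Following chains of touching cells, we get $e_Y=e_X+O(\eta)$ for all the cells meeting the ball. In other words,

$$w(Y)-w(X)=p\cdot(c_Y-c_X)+O(\eta).$$

Substituting this in (12) for the cell $X$ gives $|p\cdot B(X,v)|\le C\eta$.

As $\varphi$ runs over the coordinates, $p$ runs over the tangential projections of an orthonormal basis of $\mathbb R^m$. So $|B(X,v)|\le C\eta$, which proves Theorem 1(b).

### A.4 Convergence, greedy controls and regular grids

**Theorem 1(c).** Sufficiency follows from (a). If $\limsup b_R>0$, we may suppose that $R\ge3$, and we fix a small enough $\rho$ in (b). One of the $2m$ test problems then fails along a subsequence.

**Theorem 1(d).** Along this subsequence, $V^\delta(X)\ge\varphi(a_X)+4\sigma$ at some cell $X$, for a fixed $\sigma>0$. By A.3, $V^\delta$ varies by at most $C\delta$ between touching cells. Hence $V^\delta(Y)\ge\varphi(a_Y)+2\sigma$ for all cells meeting a ball of fixed radius about $a_X$.

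Add a control $u_0$ with $f=0$ and $r=\beta(\varphi+\sigma)$. This cannot decrease $V^\delta$. A control $u(\cdot)$ now earns

$$\varphi(x)+\beta\sigma\int_0^\infty\gamma^t1_{u(t)=u_0}\,dt,$$

so the new VF is $\varphi+\sigma$.

If $u_0$ is greedy in $Y$, then (4) gives $V^\delta(Y)=\varphi(a_Y)+\sigma+O(\delta)$. So $u_0$ is not greedy anywhere in the ball. A trajectory starting at $a_X$ stays in the ball for at least a fixed time $t_0>0$, and thus loses at least $\sigma(1-\gamma^{t_0})$. ∎

**Corollary 1.** In local coordinates, the cubes have side $s=1/\sqrt d$. Let $o_Y$ be $c_Y$ minus the centre of the cube $Y$. Its coordinates are at most $s\Delta$ in absolute value. Let $\zeta\in[0,1)^d$ be the relative position of $x$ in $X$. If $v_i=(k+t)s$ with $k\in\mathbb Z$ and $0\le t<1$, then

$$B_i(X,v)=s\,[\mu_X(\zeta_i\ge1-t)-t]+(T_vo(X)-o_X)_i .$$

This gives $b_R\le3\Delta$. A displacement $s$ along the $i$-th axis shows that $|o_Y-o_X|\le b_R$ for the next cube $Y$. A displacement $ts$ along this axis then gives $s\Delta\le2b_R$. ∎

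### A.5 Proof of theorem 2

Write $g(x)=x-c(x)$. We use two theorems of Minkowski:

- A convex body that tiles by translations is centrally symmetric (see [McMullen, 1980]).
- Two full-dimensional convex polytopes with the same facet normals and facet areas are translates (see [Schneider, 2014]).

**Part (a).** The tiles are $K+t$ for $t$ in some set $T$, with $K=-K$. For any $y$,

$$\int_{K+y}g=\sum_{t}\int_Kz\,1_K(z+t-y)\,dz=\int_Kz\sum_t1_{K+t}(y-z)\,dz=\int_Kz\,dz=0 .$$

**An identity between opposite faces.** Assume (7), and fix a unit vector $\theta$. Let $F_Y^+$ and $F_Y^-$ be the faces of $Y$ on which $\theta\cdot x$ is largest and smallest. Let $\mathcal A$ denote $(d-1)$-dimensional area, and define the vector measure

$$\nu=\sum_Yc_Y\,\big(\mathcal A|_{F_Y^-}-\mathcal A|_{F_Y^+}\big).$$

It is carried by the facets orthogonal to $\theta$. At almost every point of these facets, there is one tile $Y$ below and one tile $Y'$ above, and the density of $\nu$ is $c_{Y'}-c_Y$. Hence $\theta\cdot\nu$ is a positive measure with density in $(0,2]$. We claim that

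$$\nu(F_X^++v)=\nu(F_X^-+v)\qquad\text{for all }X\text{ and }v. \tag{13}$$

By (7), the function $s\mapsto\sum_Yc_Y\,\mathrm{vol}((X+v+s\theta)\cap Y)$ is affine. We compute the jump of its derivative at $s=0$, one line parallel to $\theta$ at a time.

If such a line meets $X+v$ in $[i_-,i_+]$ and $Y$ in $[j_-,j_+]$, the overlap after the shift has length

$$(i_++s-j_-)^+-(i_++s-j_+)^+-(i_-+s-j_-)^++(i_-+s-j_+)^+ .$$

The derivative of this length jumps at 0 by

$$1_{i_+=j_-}-1_{i_+=j_+}-1_{i_-=j_-}+1_{i_-=j_+}.$$

We may integrate over the lines by dominated convergence. One of these equalities can hold on a set of lines of positive measure only if a facet of $X+v$ and a facet of $Y$ lie in the same hyperplane.

Suppose that this happens only for facets orthogonal to $\theta$. Then the total jump is $\nu(F_X^++v)-\nu(F_X^-+v)$, and it must vanish. In each hyperplane orthogonal to $\theta$, the excluded vectors $v$ lie in countably many proper affine subspaces. Both sides of (13) are continuous along such a hyperplane, so (13) holds for every $v$.

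**Part (b).** Put the origin in $X$, and suppose that $X$ has a facet orthogonal to $\theta$. For $\epsilon>0$, the integral $I=\int e^{-\epsilon|x|}\,d(\theta\cdot\nu)$ is positive and finite.

Multiply $\theta\cdot\nu(F_X^\pm+v)$ by $e^{-\epsilon|v|}$, integrate in $v$ over each hyperplane orthogonal to $\theta$, and sum over these hyperplanes. Only countably many contribute. By Tonelli's theorem, the result is

$$\int\int_{F_X^\pm}e^{-\epsilon|x-y|}\,d\mathcal A(y)\,d(\theta\cdot\nu)(x).$$

It lies between $e^{-\epsilon}I\mathcal A(F_X^\pm)$ and $e^{\epsilon}I\mathcal A(F_X^\pm)$. By (13), it is the same for both signs. Dividing by $I$ and letting $\epsilon\to0$ gives $\mathcal A(F_X^+)=\mathcal A(F_X^-)$.

So $X$ and $-X$ have the same facet normals and areas, and $X$ is centrally symmetric.

**Part (c).** Lattice Voronoi tilings are unbiased by (a). Conversely, consider an unbiased Voronoi tiling.

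*Step 1: each facet bisects the two centroids.* Take a facet with normal $\theta$. A Voronoi tiling is face-to-face, and by (b) each facet of a tile has an opposite facet of equal area. So the given facet belongs to a chain of tiles $(X_k)_{k\in\mathbb Z}$, whose common facets $X_k\cap X_{k+1}$ have equal areas and lie in hyperplanes $\theta\cdot x=t_k$.

Let $c_k$ and $s_k$ be the centroid and the site of $X_k$. Identity (13) with $v=0$ shows that $c_{k+1}-c_k$ is a constant vector $\tau$. The site $s_{k+1}$ is the mirror image of $s_k$ in the common facet, so all the $s_k$ lie on a line parallel to $\theta$. Since $|c_k-s_k|\le1$, the vector $\tau$ is parallel to $\theta$.

Put $\xi_k=t_k-\theta\cdot(c_k+c_{k+1})/2$. Central symmetry gives $t_{k-1}+t_k=2\theta\cdot c_k$. Hence $\xi_{k-1}+\xi_k=0$, and $\xi_k=(-1)^k\xi_0$.

Put $m_k=\theta\cdot(s_k-c_k)$. The mirror relation gives $m_k+m_{k+1}=2\xi_k$, and therefore

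$$(-1)^km_k=m_0-2k\,\xi_0 .$$

As $|m_k|\le1$, we have $\xi_0=0$. The facet thus lies in the perpendicular bisector of the two centroids.

*Step 2: all tiles are translates.* By Step 1, each tile contains the Voronoi cell of its centroid with respect to the set of all centroids. Both families tile $\mathbb R^d$, so they coincide. The Lipschitzian function

$$H(x)=\min_Y|x-c_Y|^2$$

therefore has gradient $2g$ almost everywhere. By (7), $\int_{X+v}H$ does not depend on $v$. For $v=c_Y-c_X$, this gives

$$\int_{X+v}H=\int_X|x-c_X|^2dx=\int_{X+v}|x-c_Y|^2dx .$$

But $H(x)\le|x-c_Y|^2$, with equality only on $Y$. So $X+v\subset Y$. Exchanging $X$ and $Y$ gives $X-c_X=Y-c_Y$.

*Step 3: the centroids form a lattice.* By Steps 1 and 2, the vectors from a centroid to those of its neighbours across facets form one symmetric finite set, the same for every tile. Any two tiles are joined by a chain of such neighbours. The centroids therefore form a coset of the group generated by this set. This group is discrete and spans $\mathbb R^d$, so it is a lattice. ∎

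### A.6 Proof of theorem 3

**The hypotheses.** Only the boundary estimate in (H2)(i) needs checking. It is standard for convex cells. For nearest-neighbour cells, use local coordinates, in which distances are Euclidean up to $O(\delta^2)$. A point within $s\in[\delta,1]$ of a boundary is equidistant, up to $Cs$, from two nearby sites. These sites are separated, so the point lies in one of a bounded number of slabs of width $Cs$.

**Local limits.** For convex tables, they exist by Blaschke's selection theorem. For nearest-neighbour tables, the sites converge along a subsequence and the rescaled metrics tend to the Euclidean metric. The cells then converge to the Voronoi tiles of the limiting sites.

In both cases, the symmetric differences between cells and tiles have vanishing volume. So the centroids converge, and $B(X,v)$ converges uniformly for bounded $v$. Moving the origin by a bounded local distance changes the limit only by an isometry.

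It follows that if $b_R\to0$ for all $R$, then every tile of every local limit satisfies (7). If some $b_R$ does not tend to 0, then centring the coordinates at the worst cells produces a local limit that violates (7). With Theorem 1(c), this proves the first assertion.

**Parts (a) and (c).** Part (a) follows from Theorem 2(c). For (c), centre the coordinates at the simplices. The limit contains a simplex, which is not centrally symmetric for $d\ge2$, and Theorem 2(b) applies.

**Part (b).** Regular grids have no bias. If infinitely many of the tables are not regular grids, centre the coordinates at two touching cells with different side lengths. In the limit, the side lengths along some axis $i$ take finitely many values, with minimum $\ell$ and maximum $L>\ell$.

Let $X$ have side $\ell$ and $Y$ have side $L$, and let the lower face of $Y$ lie in the hyperplane $x_i=0$. A dyadic interval never contains in its interior an end point of a dyadic interval at least as long. So no tile crosses this hyperplane, and $c_i(x)\ge\ell/2$ above it.

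Translate $X$ so that its lower face lies in the hyperplane and overlaps the lower face of $Y$. On $X+v$, the mean of $x_i$ is $\ell/2$. The mean of $c_i$ is strictly larger, because $c_i=L/2$ on $Y$. This contradicts (7). ∎

### A.7 Proof of theorem 4

**From an atlas to tables.** Take as sites the points whose coordinates lie in $\frac1n\mathbb Z^d$. This does not depend on the chart. By compactness, the sites are $1/(Cn)$-separated and $C/n$-dense for some $C$, so they define nearest-neighbour tables with $\delta=2C/n$. Every local limit of the sites is an affine image of $\mathbb Z^d$, and Theorem 3(a) applies.

**From tables to an atlas.** Let $Z_n\subset O$ be the set of centroids of the $n$-th table, each computed in the local coordinates at $a_X$. By Theorem 3(a), every local limit of $Z_n$ is a translated lattice. Its minimal distance is at least $2\kappa$ and its covering radius is at most 1. Such lattices have bases whose matrices and inverse matrices are uniformly bounded.

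By compactness and a diagonal argument, there are therefore $R_n\to\infty$ and $\eta_n\to0$ with the following property. For each $p\in O$, in the local coordinates at $p$, there is an affine map $A_p$ such that:

- $A_p$ and $A_p^{-1}$ have uniformly bounded coefficients;
- within the ball of radius $R_n$, every point of $Z_n$ is $\eta_n$-close to $A_p^{-1}\mathbb Z^d$, and conversely.

Give each $z\in Z_n$ in this ball the *label* $k_p(z)\in\mathbb Z^d$ nearest to $A_pz$.

We interpolate the labels by moving least squares [Lancaster and Šalkauskas, 1981]. Fix a smooth $\chi\ge0$ that is positive on $[0,16]$ and zero beyond 25. Given $x\in O$ and data $(q_z)$, let $\Lambda$ be the affine function on the tangent space at $x$ that minimizes

$$\sum_{z\in Z_n}\chi\big(\mathrm{dist}(x,z)^2/\delta^2\big)\,\big|\Lambda(\delta^{-1}\exp_x^{-1}z)-q_z\big|^2 .$$

In any local limit, the points within distance 4 of $x$ do not lie in a hyperplane. So for large $n$ the minimizer is unique, and $\Lambda(0)=\sum_z\lambda_z(x)q_z$ with smooth weights $\lambda_z$. These weights sum to 1 and do not depend on $p$. On the open ball of radius $\delta$ about $p$, define

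$$\Theta_p(x)=\sum_z\lambda_z(x)\,k_p(z).$$

*For large $n$, every $\Theta_p$ is a chart.* Otherwise, take a sequence of counterexamples along which $A_p\to A$. The rescaled metrics converge smoothly to the Euclidean metric, and the points $z$ converge to those of $A^{-1}\mathbb Z^d$. The labels are eventually the values of $A$ at the limiting points. Least squares reproduces affine functions, so $\Theta_p\to A$ in $C^1$ on the unit ball. Thus $\Theta_p$ is eventually an embedding, which is a contradiction.

*For large $n$, the changes of coordinates are integer affine.* We claim that whenever the balls about $p$ and $q$ overlap, there are $G\in GL_d(\mathbb Z)$ and $k\in\mathbb Z^d$ with

$$k_q(z)=G\,k_p(z)+k\qquad\text{for all }z\text{ within }6\delta\text{ of }p .$$

Otherwise, take a sequence of counterexamples along which $A_p\to A$, $A_q\to A'$, and the change of local coordinates tends to an isometry $J$. Both $A$ and $A'J$ map the limiting lattice onto $\mathbb Z^d$. So $A'JA^{-1}$ has the form $x\mapsto Gx+k$ with $G$ and $k$ as required. The labels are integer vectors, so they eventually equal their limits, and the relation holds. This is again a contradiction.

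Since the weights sum to 1, we obtain $\Theta_q=G\Theta_p+k$ on the overlap. The maps $\Theta_p$ form an integer affine atlas.

**The special cases.** The charts of an affine atlas continue along paths to a local diffeomorphism from the universal cover into $\mathbb R^d$. If the fundamental group is finite, the image of this map is both open and compact, which is impossible.

A closed surface with an affine atlas has Euler characteristic zero ([Benzécri, 1955], see also [Milnor, 1958]). So it is a torus or a Klein bottle. Both are quotients of $\mathbb R^2$ by groups of integer affine maps. ∎

## References

[Bardi and Capuzzo-Dolcetta, 1997] M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations.* Birkhäuser, 1997.

[Barles and Souganidis, 1991] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4, 1991.

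[Bayraktar and Kara, 2023] E. Bayraktar and A. D. Kara. Approximate Q-learning for controlled diffusion processes and its near optimality. *SIAM Journal on Mathematics of Data Science*, 5, 2023.

[Bayraktar *et al.*, 2026] E. Bayraktar, A. D. Kara, S. Pradhan, and S. Yüksel. Reinforcement learning for discounted and ergodic control of diffusion processes. arXiv:2603.13155, 2026.

[Benzécri, 1955] J.-P. Benzécri. *Variétés localement plates.* PhD thesis, Princeton University, 1955.

[Crandall and Lions, 1984] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. *Mathematics of Computation*, 43, 1984.

[Gladbach *et al.*, 2020] P. Gladbach, E. Kopfer, and J. Maas. Scaling limits of discrete optimal transport. *SIAM Journal on Mathematical Analysis*, 52, 2020.

[Gordon, 1995] G. Gordon. Stable function approximation in dynamic programming. *International Conference on Machine Learning*, 1995.

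[Kara *et al.*, 2023] A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

[Kiraç and Vaidyanathan, 1996] A. Kiraç and P. P. Vaidyanathan. Results on lattice vector quantization with dithering. *IEEE Transactions on Circuits and Systems II*, 43, 1996.

[Kushner and Dupuis, 2001] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, second edition, 2001.

[Lancaster and Šalkauskas, 1981] P. Lancaster and K. Šalkauskas. Surfaces generated by moving least squares methods. *Mathematics of Computation*, 37, 1981.

[Li and Bertsekas, 2025] Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, 2025.

[McMullen, 1980] P. McMullen. Convex bodies which tile space by translation. *Mathematika*, 27, 1980.

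[Milnor, 1958] J. Milnor. On the existence of a connection with curvature zero. *Commentarii Mathematici Helvetici*, 32, 1958.

[Moore, 1994] A. W. Moore. The parti-game algorithm for variable resolution reinforcement learning in multidimensional state-spaces. *Advances in Neural Information Processing Systems*, 6, 1994.

[Munos, 1996] R. Munos. A convergent reinforcement learning algorithm in the continuous case: the finite-element reinforcement learning. *International Conference on Machine Learning*, 1996.

[Munos, 1997] R. Munos. A convergent reinforcement learning algorithm in the continuous case based on a finite difference method. *International Joint Conference on Artificial Intelligence*, 1997.

[Ng *et al.*, 1999] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *International Conference on Machine Learning*, 1999.

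[Schneider, 2014] R. Schneider. *Convex Bodies: The Brunn-Minkowski Theory.* Cambridge University Press, second edition, 2014.

[Schuchman, 1964] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12, 1964.

[Singh *et al.*, 1995] S. P. Singh, T. Jaakkola, and M. I. Jordan. Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems*, 7, 1995.

[Tsitsiklis, 1994] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

[Tsitsiklis and Van Roy, 1996] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.
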